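\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\lfdr}{\mathrm{lfdr}}
\newcommand{\D}{\mathcal{D}}

\title{\bf\large Congruent Testing of a Large Number of Composite Null Hypotheses Under Arbitrary Correlation Using Conditionally Symmetric Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mediation, pleiotropy and replication studies ask whether all $K$ effects in a set are nonzero. Local false discovery rates (lfdr) are a natural tool for this question, but they can rank a set below another whose z-statistics are all weaker. Sun, McCaw and Lin gave a Gaussian mixture model that prevents such incongruous results when the statistics are independent. They left open both a relaxation to shape constraints and an extension to general correlation with $K>2$. We address both questions. Fixed effect sizes are replaced by distributions, with a reference law separating null from alternative components in likelihood ratio order. For every $K$ and every nonsingular correlation matrix, we show that exponential reference laws make the lfdr monotone in each absolute z-statistic beyond an explicit threshold. The threshold does not depend on the other statistics. It is zero under independence, which recovers the earlier theorem, and its optimal value is of the order of the correlations. Conversely, in a correlated dimension no reference law other than the exponential gives such a guarantee. In particular, the original correlated model produces incongruous results arbitrarily far into the tail.
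\end{abstract}

\noindent{\it Keywords:} Composite null; Empirical Bayes; Laplace prior; Monotone likelihood ratio; Pleiotropy.

\section{Introduction}

Many genome-wide studies attach $K$ z-statistics to each variant and report a finding only when all $K$ underlying effects are nonzero. Mediation analysis is an example with $K=2$ (Dai et al.\ 2022; Liu et al.\ 2022), while pleiotropy and replication analyses often involve more dimensions. An empirical Bayes analysis ranks the sets by their local false discovery rates (Efron 2008; Heller and Yekutieli 2014). A fitted lfdr can, however, prefer one set to another whose statistics have the same signs and are all larger in magnitude. Sun, McCaw and Lin (2025) call such a result incongruous, and they found thousands of them in a lung cancer study.

Their remedy is the conditionally symmetric multidimensional Gaussian mixture model (csmGmm). Effects take finitely many magnitudes, signs are symmetric, and in each dimension the alternative magnitudes are at least as large as the null ones. Their main theorem states that, for independent statistics, the resulting lfdr never increases when one statistic moves away from zero. For correlated statistics they prove a tail version with $K=2$, nonnegative correlation and one magnitude per configuration. They ask whether normality can be weakened to shape constraints, and whether a result holds for $K>2$ and arbitrary correlation. The latter case arises whenever several traits are measured in one biobank.

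Related work obtains monotonicity in other ways. For a single statistic, a monotone lfdr is equivalent to a monotone likelihood ratio (Sun and Cai 2007; Won et al.\ 2014). Li et al.\ (2024) use monotone densities for two independent studies. Liu and Lin (2026) threshold the largest of $K$ independent p-values, which is monotone by construction. Li and Dong (2026) impose monotonicity as a constraint on familywise tests of two correlated statistics. We know of no result that makes the composite null lfdr itself monotone under general correlation. Our use of exponential magnitudes draws on the bounded influence of the Laplace prior, which is well known in one dimension (Pericchi and Smith 1992; Johnstone and Silverman 2004).

We make three contributions. First, Theorem 1 extends the main theorem of Sun et al.\ (2025) to a shape-constrained class of mixtures, any $K$ and any nonsingular correlation matrix. Monotonicity holds outside strips around the coordinate hyperplanes. The strips have explicit widths, vanish under independence and cannot in general be removed. Second, Theorem 2 shows that the exponential law in this result is the only possible choice. Proposition 1 adds that the direct extension of the earlier tail theorem is true for generic correlation but false in general. Third, we extend the guarantee to replication with overlapping samples, and we give an explicit lfdr level below which no incongruous result occurs anywhere in the sample space.

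Section 2 sets up the testing problem. Section 3 introduces the model and states the theorems. Section 4 applies them to empirical Bayes inference, and Section 5 is a discussion. All proofs are in the Supplementary Material that follows.

\section{Models for Correlated Sets of Test Statistics}

We consider one set at a time and suppress its index. The statistics satisfy
\[
Z\mid\theta\sim N_K(\theta,\Sigma),\qquad K\ge2,
\]
where $\Sigma=(\rho_{kl})$ is a positive definite correlation matrix and $\Omega=\Sigma^{-1}$. Let $r_k=(\rho_{kl})_{l\ne k}$. Dimension $k$ is \emph{isolated} if $r_k=0$ and \emph{linked} otherwise.

The composite null states that $\theta_k=0$ for some $k$. Given a prior for $\theta$, write the density of $Z$ as $f_0+f_1$, where $f_0$ and $f_1$ are the contributions of the null and of its complement. Then
\[
\lfdr(z)=\frac{f_0(z)}{f_0(z)+f_1(z)}.
\]
Say that $z$ is \emph{more extreme} than $z'$ if their signs agree and $|z_k|\ge|z'_k|$ for all $k$. Following Sun et al.\ (2025), such a pair is \emph{incongruous} if $\lfdr(z)>\lfdr(z')$.

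\begin{definition}
A number $c\ge0$ is a \emph{congruence threshold} for dimension $k$ if, for every value of the other coordinates, the lfdr is non-increasing in $z_k$ on $[c,\infty)$ and non-decreasing in $z_k$ on $(-\infty,-c]$. A model is \emph{uniformly congruent} if every dimension has a finite congruence threshold.
\end{definition}

Uniformity in the other coordinates is what allows two sets to be compared. If $|z'_k|$ is at least a threshold for every $k$, we can move the coordinates outward one at a time, so $z'$ is not part of an incongruous pair with any more extreme $z$. Thresholds equal to zero exclude incongruous pairs altogether.

\section{Separated Mixtures and Extensions}

\subsection{Base Model}

For laws $F,F'$ on $[0,\infty)$, write $F\preceq F'$ if they have densities $p,p'$ with respect to a common measure such that $p(a')p'(a)\le p(a)p'(a')$ for all $a<a'$. This is the likelihood ratio order.

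The prior is a finite mixture with proportions $\pi_m>0$. In component $m$, the coordinates of $\theta$ are independent and symmetric about zero, and $|\theta_k|\sim F_{mk}$. Each $F_{mk}$ is either the point mass $\delta_0$ or a law on $(0,\infty)$. A component is null, $m\in\mathcal M_0$, if some $F_{mk}=\delta_0$. Otherwise it is alternative, $m\in\mathcal M_1$. Both classes are nonempty. The mixture is \emph{separated} by laws $Q_1,\dots,Q_K$ on $(0,\infty)$ if
\begin{equation}\label{sep}
F_{mk}\preceq Q_k\preceq F_{m'k}\qquad\text{for all }m\in\mathcal M_0,\ m'\in\mathcal M_1\text{ and all }k.
\end{equation}

The csmGmm is the case in which every $F_{mk}$ is a point mass, with $Q_k$ placed at the smallest alternative magnitude in dimension $k$. Another basic case is the \emph{common-magnitude model}. It has one component for each subset $S\subseteq\{1,\dots,K\}$, with magnitude law $Q_k$ for $k\in S$ and $\delta_0$ for $k\notin S$.

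\subsection{Correlation Within Sets}

For a linked dimension $k$ we use three conditions.
\begin{itemize}
\item[(E1)] $Q_k$ is exponential with rate $\lambda_k>0$.
\item[(E2)] Each $F_{mk}\ne\delta_0$ has a density $p_{mk}$. For null $m$, the function $e^{\lambda_ka}p_{mk}(a)$ is non-increasing and $p_{mk}(0):=p_{mk}(0+)<\infty$. For alternative $m$, the function $\log p_{mk}$ is Lipschitz with derivative in $[-\lambda_k,\Lambda_k]$, where $\lambda_k\le\Lambda_k<\infty$.
\item[(E3)] Some component has $F_{mk}=\delta_0$ and $F_{ml}=Q_l$ for all $l\ne k$. We call it the $k$th \emph{anchor} and denote its proportion by $\alpha_k$.
\end{itemize}
Condition (E2) is (\ref{sep}) together with mild regularity. It is a shape constraint, and it allows alternative magnitudes with several modes or with polynomial tails. Condition (E3) says that, in each other dimension, the largest null effects occur in a configuration where only $\theta_k$ vanishes. In the common-magnitude model, (E1) implies (E2) and (E3).

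Let $\nu_l(F)=\int e^{-\Omega_{ll}a^2/2}F(da)$, and define
\[
W_{mk}=\prod_{l\ne k}\frac{\nu_l(F_{ml})}{\nu_l(Q_l)},\qquad
\beta_k=\sum_{l\ne k:\ \rho_{kl}\ne0}|\rho_{kl}|\Lambda_l,
\]
\[
A_k=\frac1{\alpha_k}\sum_{m\in\mathcal M_0:\ F_{mk}=\delta_0}\pi_mW_{mk},\qquad
B_k=\frac1{\alpha_k}\sum_{m\in\mathcal M_0:\ F_{mk}\ne\delta_0}\pi_mW_{mk}\,p_{mk}(0).
\]
The anchor contributes $1$ to $A_k$, so $A_k\ge1$.

\begin{theorem}
Consider a separated mixture with any $K\ge2$ and any positive definite correlation matrix $\Sigma$.
\begin{itemize}
\item[(a)] Zero is a congruence threshold for every isolated dimension.
\item[(b)] If (E1)--(E3) hold in every linked dimension, the model is uniformly congruent. Each linked dimension $k$ has the congruence threshold
\begin{equation}\label{ck}
c_k=\lambda_k+\beta_k+\{2(\Omega_{kk}-1)\log A_k\}^{1/2}+B_k.
\end{equation}
\item[(c)] Fix $\varepsilon>0$ and a prior that satisfies (E1)--(E3) in every dimension. There is a constant $C$ such that $C\|r_k\|$ is a congruence threshold for dimension $k$ whenever the eigenvalues of $\Sigma$ are at least $\varepsilon$. This order is optimal: if the prior is a common-magnitude model, every threshold is at least $\sum_{l\ne k}|\rho_{kl}|\lambda_l$.
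\end{itemize}
\end{theorem}

With $\Sigma=I$ and point masses, part (a) is Theorem 1 of Sun et al.\ (2025). Its extension to general magnitudes is a standard likelihood ratio argument in the manner of Karlin and Rubin (1956). The main content lies in parts (b) and (c), which place no restriction on the signs or the pattern of the correlations.

The exponential law enters for the following reason. A large residual $z_l-\theta_l$ suggests that the noise in a correlated statistic $z_k$ is also large, and so changes the evidence that $z_k$ carries. With fixed magnitudes the residual is unbounded. With exponential tails its posterior mean stays bounded.

\subsection{Necessity of the Exponential Separator}

It is natural to try heavier tails, or any law with an approximately exponential tail, in place of (E1). The next result shows that none of these works. It assumes no moments or smoothness.

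\begin{theorem}
Let $Q_1,\dots,Q_K$ be arbitrary laws on $(0,\infty)$. The common-magnitude model is uniformly congruent for all positive mixing proportions if and only if $Q_k$ is exponential in every linked dimension $k$. When $K=2$, uniform congruence for a single choice of positive proportions already implies this condition.
\end{theorem}

Point masses are therefore excluded as separators. We can also describe what remains true of the csmGmm under general correlation.

\begin{proposition}
Suppose that every $F_{mk}$ in a separated mixture is a point mass.
\begin{itemize}
\item[(a)] Suppose that row $k$ of $\Omega$ has no zero entry, or that every alternative magnitude in dimension $k$ strictly exceeds every null one. Then, for each fixed value of the other coordinates, the lfdr decreases as $z_k$ moves away from zero once $|z_k|$ is large enough.
\item[(b)] Without these assumptions the conclusion of (a) can fail, even with $K=3$, positive correlations and one component per configuration.
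\item[(c)] If $K=2$ and $\rho_{12}\ne0$, there are incongruous pairs whose coordinates are all arbitrarily large in magnitude and whose lfdr-values are arbitrarily small.
\end{itemize}
\end{proposition}

Part (c) shows that the constants in the bivariate tail theorem of Sun et al.\ (2025) must depend on the coordinate that is held fixed. The threshold (\ref{ck}) has no such dependence.

\subsection{Replication Analysis}

In a replication study the alternative requires all effects to be nonzero and of one sign. Let $\lfdr^{rep}(z)$ be the posterior probability that this fails. Sun et al.\ (2025) treat independent studies with one alternative component. We keep the single component and allow the samples to overlap.

\begin{theorem}
Suppose that (E1)--(E3) hold in every dimension and that there is one alternative component, with magnitude laws $Q_1,\dots,Q_K$ and proportion $\pi_*$. Let $c_k$ be given by (\ref{ck}). If $\lfdr^{rep}(z')\le1/2$ and $|z'_k|>c_k+2\pi_*\lambda_k/\alpha_k$ for all $k$, then $\lfdr^{rep}(z)\le\lfdr^{rep}(z')$ for every $z$ more extreme than $z'$.
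\end{theorem}

\section{Empirical Bayes Analysis}

\subsection{Parameter Estimation}

A simple parametric version replaces each fixed magnitude $\mu$ of the csmGmm by an exponential magnitude with mean $\mu$. Exponential laws are ordered by their means, so (\ref{sep}) reduces to the constraint already used in the csmGmm. The only added requirement is the presence of the anchors. For fixed magnitude laws, the composite log-likelihood is concave in the proportions, and the usual EM update applies.

The theorems hold at every admissible parameter value. They therefore apply to the fitted lfdr whether or not the model is correctly specified, and (\ref{ck}) can be evaluated at the estimates.

\subsection{Inference}

An lfdr rule rejects the sets whose lfdr-values fall below a cutoff. Points inside the strips $|z_k|\le c_k$ carry little evidence, so the strips often have no effect on this rule.

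\begin{corollary}
Assume the conditions of Theorem 1(b), with one alternative component that has magnitude laws $Q_1,\dots,Q_K$ and proportion $\pi_*$. Put
\[
t_0=\min_{k\text{ linked}}\left\{1+\frac{\pi_*}{\alpha_k}\int e^{\beta_ka-a^2/2}\cosh(c_ka)\,Q_k(da)\right\}^{-1}.
\]
If $\lfdr(z')<t_0$, then $\lfdr(z)\le\lfdr(z')$ for every $z$ more extreme than $z'$. Hence a rule with cutoff below $t_0$ never rejects a set while retaining a more extreme one.
\end{corollary}

As an example, take the common-magnitude model with $K=2$ and $\lambda_k=\Lambda_k=1/4$, so that nonzero effects have mean magnitude 4. Give proportion $0.02$ to each configuration with one association and $0.0012$ to the alternative. The integrals reduce to normal distribution functions. For $|\rho_{12}|=0.1$, $0.3$ and $0.5$, they give $c_k\approx1.57$, $2.35$ and $3.35$, with $t_0\approx0.96$, $0.83$ and $0.23$. At correlation $0.1$, every lfdr cutoff up to $0.95$ thus gives a rule that fully agrees with the z-statistics.

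\section{Discussion}

Agreement between the lfdr and the z-statistics extends to any dimension and any nonsingular correlation matrix, outside strips whose optimal width is of the order of the correlations. Under independence, any reference law can separate null from alternative magnitudes. Under correlation, the exponential is the only one that carries the guarantee.

The results have limits. Theorem 2 characterizes separators, and it does not classify all uniformly congruent priors; Theorem 1 supplies many whose components are not exponential. The explicit constant (\ref{ck}) is not claimed to be the smallest threshold. Finally, our guarantees concern rankings. We have not studied the power or the false discovery rate of the fitted procedure, in theory or by simulation. Condition (E2) makes null magnitudes decreasing in density, and the effect of this restriction on real data deserves study.

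\section*{Supplementary Material}

\subsection*{S1. Preliminaries}

Fix $k$, and drop it from subscripts where possible. Write $x=z_k$, $y=z_{-k}$, $r=r_k$ and $u=y-rx$. Since $\lfdr(-z)=\lfdr(z)$, it suffices to consider $x\ge0$. Let $\phi$ be the standard normal density, and let $\partial_r=r^T\nabla$.

Put $\Gamma=\Sigma_{-k,-k}-rr^T$. Block inversion gives $\Gamma^{-1}=\Omega_{-k,-k}$ and $\kappa^2:=r^T\Gamma^{-1}r=\Omega_{kk}-1$. Let $H_m$ be the density of $\theta_{-k}+N(0,\Gamma)$ under component $m$. Let $H_*$ be the same density when the magnitude laws are $Q_l$, $l\ne k$. If $G_m$ is the law of $\theta_k$ under component $m$, that component has density
\begin{equation}\label{fm}
f_{(m)}(x,y)=\int\ell_m(a)\,G_m(da),\qquad \ell_m(a)=\phi(x-a)H_m(u+ra).
\end{equation}

We use the following standard fact. If $F\preceq F'$, $w>0$ and $h$ is non-decreasing, then
\begin{equation}\label{mlr}
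\frac{\int hw\,dF}{\int w\,dF}\le\frac{\int hw\,dF'}{\int w\,dF'},
\end{equation}
provided the integrals are finite. It follows by integrating the nonnegative function $\{h(a')-h(a)\}w(a)w(a')\{p(a)p'(a')-p(a')p'(a)\}$ over $a<a'$.

\begin{lemma}
\begin{itemize}
\item[(i)] In any separated mixture, $H_m\le W_mH_*$ for $m\in\mathcal M_0$.
\item[(ii)] Under (E1) and (E2) in the linked dimensions, $|\partial_r\log H|\le\beta$ for $H=H_*$ and for $H=H_m$, $m\in\mathcal M_1$.
\item[(iii)] Under the same conditions, let $H$ be a positive combination of the $H_m$ and $H_*$ with $\alpha H_*\le H\le\alpha AH_*$. Then $|\partial_r\log H|\le\beta+\kappa(2\log A)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\phi_\Gamma$ be the $N(0,\Gamma)$ density and $e_l$ the $l$th unit vector. Averaging $\phi_\Gamma(v-\theta_le_l)$ over a symmetric $\theta_l$ with magnitude law $F$ gives
\[
\phi_\Gamma(v)\int\cosh\{a(\Gamma^{-1}v)_l\}\,e^{-\Omega_{ll}a^2/2}F(da).
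\]
By (\ref{mlr}), this expression with $F=F_{ml}$ is at most $\nu_l(F_{ml})/\nu_l(Q_l)$ times the same expression with $F=Q_l$. Replace the coordinates one at a time.

(ii) The vector $r$ is supported on linked dimensions. In each of these, the prior log-density of $\theta_l$ is $\Lambda_l$-Lipschitz. Translation by $tr$ therefore multiplies the prior by a factor between $e^{-\beta|t|}$ and $e^{\beta|t|}$. Convolution preserves this property.

(iii) The function $t\mapsto\log H(u+tr)+\kappa^2t^2/2$ is a log-Laplace transform, so it is convex. Hence
\[
t\,\partial_r\log H(u)-\kappa^2t^2/2\le\log\frac{H(u+tr)}{H(u)}\le\log A+\beta|t|.
\]
Optimize over $t$.
\end{proof}

Part (iii) is a variant of a familiar bound on the score of a Gaussian mixture (Jiang and Zhang 2009).

\subsection*{S2. Proof of Theorem 1}

\paragraph{Part (a).} Define
\[
\mu(x;F)=\frac{\int a\tanh(ax)\cosh(ax)e^{-a^2/2}F(da)}{\int\cosh(ax)e^{-a^2/2}F(da)}.
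\]
When $r=0$, (\ref{fm}) gives $\partial_x\log f_{(m)}=\mu(x;F_{mk})-x$. For $x\ge0$, (\ref{mlr}) shows that $\mu(x;F_{mk})$ is at most $\mu(x;Q_k)$ for null $m$ and at least $\mu(x;Q_k)$ for alternative $m$. The log-derivative of a mixture is an average of those of its components. Therefore $\partial_x\log f_0\le\partial_x\log f_1$.

\paragraph{Part (b).} Let $\D=\lambda+\partial_x$ and $x\ge c_k$. We show that $\D f_1\ge0\ge\D f_0$, which implies that $f_1/f_0$ is non-decreasing. If $G_m$ has a density $g$ of bounded variation, we may substitute $\xi=x-a$ in (\ref{fm}) and differentiate to get
\begin{equation}\label{Dfm}
\D f_{(m)}=\int\ell_m(a)\{\lambda g(a)\,da+dg(a)\}.
\end{equation}
Below, $p=p_{mk}$ and $g(a)=p(|a|)/2$.

Let $m$ be alternative. Lemma 1(ii) gives $\ell_m(a)/\ell_m(-a)\ge e^{2a(x-\beta)}\ge1$ for $a>0$. Also $\lambda p+p'\ge0$. Thus
\[
\D f_{(m)}=\frac12\int_0^\infty\big[(\lambda p+p')(a)\{\ell_m(a)-\ell_m(-a)\}+2\lambda p(a)\ell_m(-a)\big]da\ge0.
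\]

Let $m$ be null with $F_{mk}\ne\delta_0$. By (E2), the measure in (\ref{Dfm}) is nonpositive on $(0,\infty)$ and has no atom at zero. On $(-\infty,0)$ it is nonnegative, with mass $\{\lambda+p(0)\}/2$. This mass is at most $p(0)$, because $1=\int p\le p(0)/\lambda$. For $a<0$, Lemma 1 gives $\ell_m(a)\le W_m\phi(x)H_*(u)e^{-(x-\beta)|a|}$. Hence
\begin{equation}\label{nullbd}
\D f_{(m)}\le W_m\,p(0)\,\phi(x)H_*(u).
\end{equation}

The null components with $F_{mk}=\delta_0$ contribute $\phi(x)H(u)$ in total. By (E3) and Lemma 1(i), $\alpha H_*\le H\le\alpha AH_*$. Put $L=\beta+\kappa(2\log A)^{1/2}$. Since $x\ge\lambda+L$, Lemma 1(iii) gives
\[
\D\{\phi(x)H(u)\}=\{\lambda-x-\partial_r\log H(u)\}\phi(x)H(u)\le\alpha(\lambda+L-x)\phi(x)H_*(u).
\]
Adding the null contributions yields
\begin{equation}\label{Df0}
\D f_0\le\alpha(c_k-x)\phi(x)H_*(u)\le0.
\end{equation}

\paragraph{Part (c), upper bound.} Constants here depend only on the prior and $\varepsilon$. We have $\beta,\kappa\le C\|r\|$, and $W_m$ and $c_k$ are bounded by a constant $X$. By part (b), it remains to treat $x\in[0,X]$.

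For null $m$, apply Lemma 1(iii) to $H_*+H_m$ to get $|\partial_rH_m|\le C\|r\|H_*$. It follows that
\[
|H_m(u+ra)-H_m(u)|\le C\|r\||a|e^{\beta|a|}H_*(u).
\]
From (\ref{fm}),
\[
(\partial_x+x)f_{(m)}=\int\phi(x-a)\{aH_m(u+ra)-\partial_rH_m(u+ra)\}G_m(da).
\]
Write $\mathcal T=\partial_x+x-\mu(x;Q_k)$. The last two displays show that, uniformly in $x\in[0,X]$ and $y$,
\[
\mathcal Tf_{(m)}=H_m(u)\,(G_m*\phi)(x)\{\mu(x;F_{mk})-\mu(x;Q_k)\}+O(\|r\|)H_*(u).
\]
The first term is nonpositive, and for the anchor it equals $-H_*(u)\phi(x)\mu(x;Q_k)$. Also $H_*(u)/C\le f_0\le CH_*(u)$. Thus $\mathcal Tf_0/f_0\le-\mu(x;Q_k)/C+C\|r\|$.

For alternative $m$, Lemma 1(ii) gives the same expansion with $H_m(u)$ in place of $H_*(u)$ in the error term. The first term is now nonnegative, and $f_{(m)}\ge H_m(u)/C$. Thus $\mathcal Tf_1/f_1\ge-C\|r\|$.

Finally, $\mu(x;Q_k)\ge x/C$ on $[0,X]$. We conclude that $\partial_x\log(f_1/f_0)\ge x/C-C\|r\|$ on this interval, which proves the bound.

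\paragraph{Part (c), lower bound.} Take $\Lambda_l=\lambda_l$ and $y=ts$, where $s_l\in\{-1,1\}$ and $s_l\rho_{kl}=|\rho_{kl}|$. Put $q_t=\exp(t\sum_{l\ne k}\lambda_l)$. Write $H_*$ as a Gaussian average of a product of Laplace densities. Dominated convergence then gives $q_tH_*(y-r\xi)\to C'e^{\beta\xi}$ as $t\to\infty$, with $C'>0$.

If $F_{ml}=\delta_0$ for some $l\ne k$, then $H_m$ has Gaussian decay in coordinate $l$, so $q_tH_m(y-r\xi)\to0$. By Lemma 1, all these functions of $\xi$ are bounded by $Ce^{\beta|\xi|}$. Only the anchor and the alternative survive in the limit, and
\[
\frac{f_1(x,y)}{f_0(x,y)}\longrightarrow C''\int\cosh\{a(x-\beta)\}e^{-a^2/2}Q_k(da),\qquad C''>0.
\]
The limit is strictly decreasing on $[0,\beta]$, so no threshold is smaller than $\beta$. \qed

\subsection*{S3. Proof of Theorem 2}

Sufficiency is Theorem 1. For necessity, fix a linked $k$, let $G$ be the symmetrization of $Q_k$, and put
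\[
M(s)=\int e^{sa}Q_k(da),\qquad\lambda=\sup\{s\in\mathbb R:M(s)<\infty\}\in[0,\infty].
\]
We show that $\lambda<\infty$ and that $(\lambda-s)M(s)$ is constant.

We need two classical results. Landau's theorem says that the Laplace transform of a nonnegative measure on a half-line is singular at its abscissa of convergence, if that is finite (Widder 1941, Chapter II, Section 5). The Phragm\'en--Lindel\"of theorem applies to an analytic function of growth $O(e^{C|s|^2})$ in a closed sector of opening less than $\pi/2$. It says that a bound on the two boundary rays holds throughout the sector (Titchmarsh 1939, Section 5.61).

\paragraph{Notation.} Let $V=\Sigma_{-k,-k}$ and $d=V^{-1}r$. Then $d_l=-\Omega_{kl}/\Omega_{kk}$ and $R^2:=r^Td\in(0,1)$. For $S\subseteq\{1,\dots,K\}\setminus\{k\}$, let $\theta_{-k}$ have magnitude laws $Q_l$ on $S$ and vanish off $S$. Let $H_S$ and $n_S$ be the densities of $\theta_{-k}+N(0,\Gamma)$ and $\theta_{-k}+N(0,V)$. We write $*$ for the full set. Each $n_S$ extends to an entire function, and for real $y,t$ and complex $s$,
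\begin{equation}\label{lap}
\int e^{s\xi}\phi(\xi)H_S(y-r\xi)\,d\xi=e^{s^2/2}n_S(y-sr),\qquad|n_S(y-itr)|\le e^{R^2t^2/2}n_S(y).
\end{equation}
The inequality is an equality for $S=\emptyset$. Lemma 1(i) gives $H_S\le CH_*$, and hence $n_S\le Cn_*$.

Rescale the proportions so that the alternative has weight one, and put
\[
N=\sum_{S\ne*}\pi_{S\cup\{k\}}n_S,\qquad b=N/n_*,\qquad b_\emptyset=n_\emptyset/n_*.
\]
The functions $b$ and $b_\emptyset$ are bounded, smooth and even. With $\theta_{-k}$ drawn as for $S=*$,
\[
1/b_\emptyset(tr)=E\{\cosh(t\,d^T\theta_{-k})\exp(-\theta_{-k}^TV^{-1}\theta_{-k}/2)\}.
\]
Because $d\ne0$ and the signs are independent, $d^T\theta_{-k}$ is not almost surely zero. Therefore $t\mapsto b_\emptyset(tr)$ has negative derivative for $t>0$, tends to zero at infinity, and satisfies
\begin{equation}\label{gap}
b_\emptyset(0)-b_\emptyset(tr)\ge\min(1,t^2)/C.
\end{equation}

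By \emph{sparse proportions} we mean that $\pi_{\{k\}}=1$ and that the other weights in $N$ are sufficiently small. Then $b$ is as close as we wish to $b_\emptyset$ uniformly, and its gradient is close to that of $b_\emptyset$ on any given compact set. When $K=2$, $b$ is always a positive multiple of $b_\emptyset$ and $N$ has a single term. Every step below then works with any one choice of proportions, which gives the last sentence of the theorem.

For given proportions, let $c\ge0$ be a threshold. Thus $T_y(x)=f_0(x,y)/f_1(x,y)$ is non-increasing on $[c,\infty)$ for all $y$. Constants $C$ may depend on the proportions, but not on $y$ or $s$.

\paragraph{Step 1: $\lambda$ is finite.} Suppose not. For $h=0,1$, let $I_h(s,y)=\int_c^\infty e^{sx}f_h(x,y)\,dx$. The ratio $I_0/I_1$ is the mean of $T_y$ under an exponential tilt, so it is non-increasing in $s$. Let $\bar M(s)=\{M(s)+M(-s)\}/2$, which tends to infinity. By (\ref{lap}), uniformly in $y$ as $s\to\infty$,
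\[
I_0=e^{s^2/2}\{\bar M(s)N(y-sr)+O(1)\},\qquad I_1=e^{s^2/2}\{\bar M(s)n_*(y-sr)+O(1)\}.
\]
Take $y=(s+1)r$ and compare the ratios at $s$ and $s+1$. In the limit, $b(0)\le b(r)$. This contradicts (\ref{gap}) for sparse proportions.

\paragraph{Step 2: a linear inequality.} We show that $T_y(\infty)=b(y-\lambda r)$. For $0<\delta<1$ and $j\ge1$, let $\chi_j(x)=\min\{e^{(\lambda+\delta)x},je^{(\lambda-\delta)x}\}$. By the definition of $\lambda$, the numbers $w_j=\int\chi_j\,dG$ are finite and tend to infinity. Moreover,
\[
e^{\lambda\xi-\delta|\xi|}\le\chi_j(a+\xi)/\chi_j(a)\le e^{\lambda\xi+\delta|\xi|}.
\]
Since the $H_S$ are bounded, (\ref{lap}) gives
\begin{align*}
\textstyle\int\chi_jf_1\,dx&=w_j\{e^{\lambda^2/2}n_*(y-\lambda r)+O(\delta)\},\\
\textstyle\int\chi_jf_0\,dx&=w_j\{e^{\lambda^2/2}N(y-\lambda r)+O(\delta)\}+O(1),
\end{align*}
uniformly in $j$. The integrals over any fixed half-line $(-\infty,x_0]$ stay bounded as $j\to\infty$. For small $\delta$, the ratio of the second full integral to the first therefore tends to $T_y(\infty)$. Letting $\delta\to0$ proves the claim. By monotonicity,
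\[
U_y(x):=f_0(x,y)-b(y-\lambda r)f_1(x,y)\ge0\qquad(x\ge c).
\]

Split $U_y=U_y^++U_y^-$ into the contributions of $\theta_k>0$ and $\theta_k\le0$. Define
\[
L_y(s)=\int_c^\infty e^{sx}U_y(x)\,dx,\qquad\Delta_y(s)=N(y-sr)-b(y-\lambda r)\,n_*(y-sr).
\]
For $\operatorname{Re}s<\lambda$, (\ref{lap}) yields
\begin{equation}\label{key}
L_y(s)=\tfrac12M(s)e^{s^2/2}\Delta_y(s)+E_y(s),
\end{equation}
where $E_y(s)=\int_c^\infty e^{sx}U_y^-\,dx-\int_{-\infty}^ce^{sx}U_y^+\,dx$. We have $|U_y^-(x)|\le C\phi(x)$ for $x\ge0$ and $|U_y^+(x)|\le C\phi(x)$ for $x\le0$, so $E_y$ is entire. For $\sigma=\operatorname{Re}s\ge0$, bound the first integral by using $H_S\le CH_*$ and (\ref{lap}), and the second by using $e^{\sigma x}\le e^{c\sigma}$. This gives
\begin{equation}\label{Ebd}
|E_y(s)|\le C\{e^{\sigma^2/2}n_*(y-\sigma r)+e^{c\sigma}\}.
\end{equation}

\paragraph{Step 3: $M$ is meromorphic.} Let $P(s)=(\lambda-s)M(s)$. Since $\Delta_y(\lambda)=0$, the function $\Psi_y(s)=e^{s^2/2}\Delta_y(s)/\{2(\lambda-s)\}$ is entire, and $L_y=P\Psi_y+E_y$. Let $\sigma_*\ge\lambda$ be the supremum of those $\sigma$ for which $P$ continues analytically to a neighbourhood of $(-\infty,\sigma)$. By Landau's theorem, every $L_y$ converges for $\operatorname{Re}s<\sigma_*$.

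Suppose that $\sigma_*<\infty$. The sign of $\Psi_y(\sigma_*)$ is that of the average of $\partial_rb$ over the segment from $y-\lambda r$ to $y-\sigma_*r$. Take $y_1=-y_2=(\sigma_*+1)r$ and sparse proportions. The two signs are then opposite. So $\omega=-\Psi_{y_1}/\Psi_{y_2}$ is analytic near $\sigma_*$ and $\omega(\sigma_*)>0$. Moreover,
\[
L_{y_1}+\omega L_{y_2}=E_{y_1}+\omega E_{y_2},
\]
and the right side is analytic near $\sigma_*$.

Expand at $\sigma_*-\eta$ for small $\eta>0$. Let $p_j,q_j,\omega_j,e_j$ be the Taylor coefficients of $L_{y_1}$, $L_{y_2}$, $\omega$ and the right side. Then $p_j,q_j\ge0$ and $p_j+\sum_{h\le j}\omega_hq_{j-h}=e_j$. Multiply by $(2\eta)^j$ and sum over $j\le J$ to obtain
\[
\Big\{\omega_0-\sum_{h\ge1}|\omega_h|(2\eta)^h\Big\}\sum_{j\le J}q_j(2\eta)^j\le\sum_{j\ge0}|e_j|(2\eta)^j.
\]
For small $\eta$, Cauchy's estimates make the factor in braces positive and the right side finite. Thus $L_{y_2}$ continues past $\sigma_*$, and so does $P=(L_{y_2}-E_{y_2})/\Psi_{y_2}$. This is a contradiction.

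Hence $\sigma_*=\infty$ and every $L_y$ is entire. By (\ref{key}), $M$ is meromorphic on $\mathbb C$, $P$ has no real pole, and $M\Delta_y$ is entire for all $y$ and all proportions. Now $\Delta_y$ is linear in the weights of $N$. Let $\Delta_y^S$ denote $\Delta_y$ with $n_S$ in place of $N$. For $S\ne*$ it is a linear combination of two functions $\Delta_y$ with positive proportions, and $\Delta_y^*=0$. So every $M\Delta_y^S$ is entire.

\paragraph{Step 4: $P$ is entire.} Choose $l\ne k$ with $\Omega_{kl}\ne0$, which is possible because $d\ne0$. Dimension $l$ is also linked. Suppose that $M$ has a pole at $\lambda-\tau$ with $\tau\ne0$. Then $\Delta_y^S(\lambda-\tau)=0$ for all $y$ and $S$. This says that $n_S(v+\tau r)/n_S(v)$ does not depend on $S$, for every real $v$. Comparing $S=\{l\}$ with $S=\emptyset$ shows that
\[
\frac{n_{\{l\}}(v)}{n_\emptyset(v)}=\int\exp\{a(V^{-1}v)_l-a^2(V^{-1})_{ll}/2\}\,G^{(l)}(da)
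\]
is unchanged by $v\mapsto v+\tau r$, where $G^{(l)}$ is the symmetrization of $Q_l$. Uniqueness of Laplace transforms gives $e^{\tau d_la}=1$ for $Q_l$-almost every $a$. Thus
\begin{equation}\label{lattice}
Q_l\text{ is concentrated on the multiples of }2\pi/|\tau d_l|.
\end{equation}

We claim that no linked dimension has a separator concentrated on a lattice $h\mathbb N$. Suppose that $Q_k$ is, with maximal span $h_k$. Then $M$ has period $2\pi i/h_k$. It has a pole at $\lambda$ by Landau's theorem, and so another at $\lambda+2\pi i/h_k$. By (\ref{lattice}), $Q_l$ is a lattice law with maximal span $h_l\ge h_k\Omega_{kk}/|\Omega_{kl}|$. Steps 1--3 also apply to dimension $l$, so exchanging roles gives $h_k\ge h_l\Omega_{ll}/|\Omega_{kl}|$. Then $\Omega_{kl}^2\ge\Omega_{kk}\Omega_{ll}$, which contradicts positive definiteness.

The claim applies to $Q_l$, so (\ref{lattice}) is impossible. Hence $\lambda$ is the only pole of $M$, and $P$ is entire.

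\paragraph{Step 5: growth of $P$.} Write $s=\sigma+it$. For sparse proportions and large $\sigma$, the quantity $\gamma_\sigma=b(0)-b\{(\sigma-\lambda)r\}$ is bounded below by a positive constant. Since $L_y(\sigma)\ge0$, (\ref{key}) and (\ref{Ebd}) give
\[
M(\sigma)\Delta_y(\sigma)\ge-C\{n_*(y-\sigma r)+e^{c\sigma-\sigma^2/2}\}.
\]
At $y=\sigma r$ we have $\Delta_y(\sigma)=n_*(0)\gamma_\sigma$, so $M(\sigma)\ge-C$. At $y=\lambda r$ we have $\Delta_y(\sigma)=-n_*\{(\sigma-\lambda)r\}\gamma_\sigma$. Here $n_*\{(\sigma-\lambda)r\}\ge e^{-R^2(\sigma-\lambda)^2/2}/C$ with $R^2<1$, so $M(\sigma)\le C$. Thus $M$ is bounded for large real $\sigma$.

Now take any proportions. Equation (\ref{key}) gives $L_y(\sigma)\le Ce^{\sigma^2/2}$ for large $\sigma$, uniformly in $y$. The bound extends to all $\sigma\ge0$ because $L_y$ is non-decreasing on the real line. Using $|L_y(s)|\le L_y(\sigma)$ in (\ref{key}), we get $|M(s)\Delta_y(s)|\le Ce^{t^2/2}$ for $\sigma\ge0$. By linearity, the same bound holds for $\Delta_y^\emptyset$. At $y=\sigma r$, (\ref{lap}) and (\ref{gap}) give
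\[
|\Delta_y^\emptyset(s)|\ge e^{R^2t^2/2}n_*(0)\big[b_\emptyset(0)-b_\emptyset\{(\sigma-\lambda)r\}\big]\ge\min\{1,(\sigma-\lambda)^2\}/C.
\]
Also $|M(s)|\le1$ for $\sigma<0$. Therefore, on all of $\mathbb C$,
\[
|P(s)|\le\frac{C(1+|s|)e^{t^2/2}}{\min\{1,(\sigma-\lambda)^2\}}.
\]
Average the subharmonic function $\log|P|$ over unit discs. Since $\log|\sigma-\lambda|$ is locally integrable, this removes the denominator and gives $|P(s)|\le C(1+|s|)e^{t^2/2}$.

\paragraph{Step 6: conclusion.} We use the device from the proof of Hardy's uncertainty principle (Hardy 1933). On the closed first quadrant, consider $e^{i\delta s^2}P(s)/(1+s)$ for $\delta>0$. We have $|e^{i\delta s^2}|=e^{-2\delta\sigma t}$. By Step 5, the function is bounded on $\{0\le t\le4\delta\sigma\}$ by a constant that does not depend on $\delta$. The same holds on the imaginary axis, where $|P(s)|\le\lambda+|s|$. The remaining sector has opening less than $\pi/2$, so the Phragm\'en--Lindel\"of theorem gives the same bound there.

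Let $\delta\to0$. Conjugate symmetry covers the fourth quadrant, and $|M|\le1$ covers the left half-plane. Thus $|P(s)|\le C(1+|s|)$ everywhere, and $P$ is a polynomial of degree at most one. Since $Q_k$ has no atom at zero, $M(s)\to0$ as $s\to-\infty$. So $P$ is a positive constant. Letting $s\uparrow0$ shows that this constant is $\lambda$. Hence $\lambda>0$ and $M(s)=\lambda/(\lambda-s)$, so $Q_k$ is exponential. \qed

\subsection*{S4. Proof of Proposition 1}

The posterior weight of an atom $\theta$ is a constant multiple of $\exp(\theta^T\Omega z)$. Writing $E_0$ and $E_1$ for posterior means within the null and the alternative,
\begin{equation}\label{tw}
\nabla\log(f_1/f_0)=\Omega\{E_1(\theta\mid z)-E_0(\theta\mid z)\}.
\end{equation}
Let $\mu_{ml}$ denote the magnitudes.

(a) As $z_k\to\infty$, each posterior concentrates on the atoms that maximize $(\Omega\theta)_k$. The $k$th coordinate of (\ref{tw}) therefore tends to
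\[
\max_{m\in\mathcal M_1}\sum_l|\Omega_{kl}|\mu_{ml}-\max_{m\in\mathcal M_0}\sum_l|\Omega_{kl}|\mu_{ml}.
\]
By (\ref{sep}), this is positive under either assumption, since every null component has a zero magnitude.

(b) Let $K=3$ and $\rho_{kl}=2^{-|k-l|}$. Then $(\Omega\theta)_1=(4\theta_1-2\theta_2)/3$, $\Omega_{23}=-2/3$, and $w=(\Omega z)_3=(4z_3-2z_2)/3$ does not involve $x=z_1$. Give the alternative the magnitudes $(1,1,1)$ and one null component the magnitudes $(1,1,0)$. Set all other nonzero magnitudes to $0.1$.

As $x\to\infty$, the leading atoms have $(\theta_1,\theta_2)=(1,-1)$ or $(1,1)$. For positive $C_0,C_-,C_+$ that do not depend on $x$,
\[
\frac{f_1}{f_0}=C_0\,\frac{C_-\cosh(w-2/3)e^{2x}+C_+\cosh(w+2/3)e^{2x/3}+O(e^{x/5})}{C_-e^{2x}+C_+e^{2x/3}+O(e^{x/5})}.
\]
The remainders are finite sums of exponentials, so they may be differentiated. If $w>0$, the ratio is strictly decreasing for all large $x$. The lfdr is then strictly increasing.

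(c) After changing the sign of $z_2$ if needed, $\rho=\rho_{12}>0$. Take $\Omega z=t(-\eta,1)^T$ with $0<\eta<\rho$, so that $z=t(\rho-\eta,1-\rho\eta)^T$ has positive coordinates. For all but finitely many $\eta$, the null and alternative posteriors each concentrate on a single atom as $t\to\infty$. By (\ref{sep}), the alternative atom minus the null atom is $(-d_1,d_2)^T$, where $d_1,d_2\ge0$ are not both zero. Hence $f_1/f_0\to\infty$, while (\ref{tw}) gives
\[
\partial_{z_1}\log(f_1/f_0)\to-(d_1+\rho d_2)/(1-\rho^2)<0.
\]
For large $t$, a small increase in $z_1$ therefore raises the lfdr. \qed

\subsection*{S5. Proofs of Theorem 3 and Corollary 1}

\begin{proof}[Proof of Theorem 3]
Let $f=f_0+f_1$, and let $f_{rep}$ be the part of $f_1$ that comes from effects of one sign. The proofs of (\ref{nullbd}) and (\ref{Df0}) do not require $r\ne0$. The bound (\ref{nullbd}) also applies to the alternative component, with $W_m=1$ and $p(0)=\lambda$. Thus, for $x\ge c_k$,
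\[
\D f\le\{\alpha(c_k-x)+\pi_*\lambda\}\phi(x)H_*(u).
\]
Next apply (\ref{Dfm}) separately to the all-positive and all-negative parts of the prior. The only negative term comes from the downward jump of $(\lambda/2)e^{\lambda a}1\{a<0\}$ at zero. Hence $\D f_{rep}\ge-\pi_*(\lambda/2)\phi(x)H_*(u)$. Wherever $f_{rep}/f\ge1/2$ and $x>c_k+2\pi_*\lambda/\alpha$, it follows that
\[
\partial_x\log\frac{f_{rep}}f=\frac{\D f_{rep}}{f_{rep}}-\frac{\D f}f\ge\frac{\phi(x)H_*(u)}f\{\alpha(x-c_k)-2\pi_*\lambda\}>0.
\]
Starting from such a point, $f_{rep}/f=1-\lfdr^{rep}$ increases with $x$ and stays at least $1/2$. Negative $x$ follows by symmetry. Move the coordinates of $z'$ outward one at a time.
\end{proof}

\begin{proof}[Proof of Corollary 1]
Let $k$ be linked and $|z_k|\le c_k$. Bound $f_0$ below by the anchor's contribution $\alpha_k\phi(x)H_*(u)$. Then (\ref{fm}) and Lemma 1(ii) give
\[
\frac{f_1}{f_0}\le\frac{\pi_*}{\alpha_k}\int e^{\beta_ka-a^2/2}\cosh(c_ka)\,Q_k(da),
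\]
so $\lfdr(z)\ge t_0$. Therefore $\lfdr(z')<t_0$ forces $|z'_k|>c_k$ in every linked dimension. Apply Theorem 1(a) and (b) one coordinate at a time.
\end{proof}

\end{document}
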